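# How Accurate Can Private Node Embeddings Be? Out-Link Privacy on Expanding Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Wang and Wang bound the precision of differentially private node embeddings by about $e^\varepsilon/(C-1+e^\varepsilon)$ for $C$ equally likely classes. They also describe a scenario in which a user withholds their own data and out-edges while all other records stay intact. We determine how far the barrier moves when this record is the unit of $(\varepsilon,\delta)$-privacy.

We consider graphs of bounded out-degree in which every set of at most $m$ nodes has about $k$ same-class followers per node, and no node has more than $b<k$ followers in any other class. Let $\delta\to0$ with $\log(1/\delta)=o(m)$. For $b=0$ we find the limiting worst-case accuracy exactly, for every $\varepsilon$, $k$ and $C$. It equals the optimum for releasing one prediction, and we attain it while releasing all $n$ predictions under one budget. For $b>0$ we determine the optimal error within a factor $4\cosh^2(\varepsilon/2)$, by an inefficient mechanism.

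We prove corresponding bounds for directed block models of large constant degree $d$, where the critical budget is $\Theta(1/d)$. At that budget, pure differential privacy and noisy one-hop aggregation are asymptotically no better than guessing.

## 1. Introduction

One approach to private learning on graphs is to publish a private embedding of every node and train on the embeddings [2]. Xiang, Wang and Wang [1] argue that this approach has an intrinsic limit. An embedding must reveal its node's class, while differential privacy (DP) must hide that node. For equally likely classes, they bound the precision by $\Lambda(\varepsilon)+O(\delta)$, where

$$\Lambda(t)=\frac{e^t}{C-1+e^t}.$$

That argument lets adjacent graphs differ in all edges at a node. However, the privacy scenario that motivates their paper, called **S2**, treats the graph as a table. Each row holds one user's data and the list of accounts that user follows, and opting out does not alter other rows. A node's class can then be inferred from its followers, so the argument no longer applies.

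A different obstacle takes its place. One row affects the embeddings of all the nodes it follows, and together these must fit in one budget. Existing methods pay for this through the out-degree or through a factor $\log(1/\delta)$. On sparse graphs with $\delta=1/\mathrm{poly}(n)$, that cost cancels the benefit of having many followers.

**This work.** We show that the cost is avoidable on expanding graphs. When users follow only their own class, we construct one counter for each node and class. On inputs within the range of a private test, adding a user changes *at most one counter, by one*. Yet on an expanding graph each of the $n$ correct counters equals $k$.

For example, take ten classes, each forming a random 32-regular graph, with $\varepsilon=0.2$, $\delta=n^{-1.1}$ and $n\to\infty$. The formula of [1] gives $0.14$, even at budget $2\varepsilon$. Bounded-depth aggregation followed by independent noise cannot exceed $0.42$. Our mechanism exceeds $0.99$.

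Our contributions are as follows.

- On the expanding graphs of Definition 3, we release all predictions under one budget and prove a barrier for a single prediction. The bounds meet in the limit when there are no cross-class edges. Otherwise the errors agree within a factor $4\cosh^2(\varepsilon/2)$ (Theorems 1 and 3, Corollary 1).
- We prove average-case versions for directed block models, as the size and then the degree grow (Theorem 2).
- We show that high degree does not help beyond accuracy $1/C+\sqrt{\varepsilon/2}+o(1)$ under pure DP. For small $\delta$, the same holds for local mechanisms with independent noise and on disjoint cliques (Theorem 4).

## 2. Background

### 2.1 Node Embeddings

There is a public set $V$ of $n$ users, with labels $Y\in[C]^V$ and $C\ge2$. An embedding mechanism outputs a vector for each node, and a classifier maps the vector of node $j$ to a prediction $\hat Y_j$. Classification is post-processing, and a prediction is itself a one-hot embedding. We therefore work directly with $\hat Y\in[C]^V$.

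### 2.2 Differential Privacy

**Definition 1 (Differential privacy [4]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in A]\le e^\varepsilon\Pr[\mathcal M(X')\in A]+\delta$ for all adjacent $X,X'$ and all events $A$.

We call a mechanism *coordinatewise DP* if each $\hat Y_j$ separately satisfies this condition. This is the weaker requirement used for embeddings in [1].

Under $(\varepsilon,0)$-DP, one user can raise a probability $p$ to at most

$$\psi_\varepsilon(p)=\min\{e^\varepsilon p,\;1-e^{-\varepsilon}(1-p)\}.$$

This recursion also underlies optimal partition selection [8]. Let $\Psi_g(\varepsilon)=\psi_\varepsilon^{g}(1/C)$ be its $g$-th iterate, and put

$$\Phi(t)=\begin{cases}e^t/C,&t\le\ln(C/2),\\ 1-Ce^{-t}/4,&t>\ln(C/2).\end{cases}$$

**Lemma 1.**

1. Suppose an event has probability $p$ under an $(\varepsilon,\delta)$-DP mechanism. After at most $g$ adjacency steps, its probability is at most $\psi_\varepsilon^g(p)+ge^{\varepsilon g}\delta$.
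2. We have $1-\Psi_g(\varepsilon)\le1-\Lambda(\varepsilon g)\le4\cosh^2(\varepsilon/2)\,(1-\Psi_g(\varepsilon))$.
3. If $\varepsilon\to0$ and $\varepsilon g\to t$, then $\Psi_g(\varepsilon)\to\Phi(t)$.

The proof is in Appendix B.1.

### 2.3 Challenges & Existing Methods

Suppose that each user affects $D$ nodes, and that the correct class leads each node's vote by a margin $\Delta$.

*Composition.* Gaussian aggregation [2] calls for $\Delta$ of order $\sqrt{D\log(1/\delta)}/\varepsilon$, and Laplace aggregation for $D/\varepsilon$.

*Dependence on $\delta$.* Stability tests [5, 18] and charging techniques [6, 7] avoid paying for clear votes. Their analyses still call for a margin of order at least $\log(1/\delta)/\varepsilon$.

*Limited mass.* A histogram with global $\ell_1$-sensitivity one [9] has total mass at most $n$. It cannot give $n$ nodes a large count each.

These methods do not assume expansion. We show that with expansion, a margin of $O(1/\varepsilon)$ suffices for any fixed accuracy and number of classes.

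## 3. Privacy Problem Formulation

**Definition 2 (Row adjacency).** The row of user $i$ consists of a label $y_i$ and the set $N_i\subseteq V$ of nodes that $i$ follows. A dataset consists of the rows of the participating users. Two datasets are adjacent if one is obtained from the other by adding one row.

This is the tabular description of **S2**, known earlier as out-link privacy [3]. A prediction is released for every node of $V$, so the number of outputs reveals nothing.

**What is protected.** Row adjacency hides participation and the content of a user's own row. It does not hide what other rows say about that user. The formal model of [1] also withholds a non-participant's in-edges, and our results do not contradict its barrier under that reading. Section 4.4 gives an application in which in-edges are protected too.

**Graph model.** An *item* is a pair $(j,c)\in V\times[C]$. Row $i$ *supports* the items $(j,y_i)$ with $j\in N_i\cup\{i\}$, and its *size* is the number of these items. The items in $T_Y=\{(j,Y_j):j\in V\}$ are *true*, and the others are *false*.

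**Definition 3 (Spread dataset).** Fix integers $0\le b<k$, $D\ge1$ and $1\le m\le n$, and a real $\eta\in(0,1)$. A dataset whose labels agree with $Y$ is *spread* for $Y$ if:

1. every row has size at most $D$;
2. every false item has at most $b$ supporters;
3. for every set $S$ of at most $m$ true items, at least $\lfloor(k+\eta)|S|\rfloor$ rows support an item of $S$.

We call $\Delta=k-b$ the *margin*.

For example, let each class be a random $d$-regular graph on $\Omega(n)$ nodes. By Fact 1 in Appendix A, this dataset is spread with high probability, with $b=0$, $k=d-2$, $\eta=1/2$, $D=d+1$ and $m=\Omega(n)$.

Privacy is required on all datasets. Spreadness is used only for accuracy.

## 4. Our Embedding Solution

### 4.1 An Example Motivating Our Design

In a clique of $k$ users, deleting $k$ rows erases all evidence about $k$ nodes. In a spread graph, erasing the evidence about $s\le m$ nodes takes at least $ks$ deletions. Thus, although a row supports many nodes, a small set of rows is decisive for few of them.

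This fails for large sets, since deleting all $n$ rows erases everything. We therefore measure evidence using only small deletions, and test privately that this restriction is not binding.

### 4.2 Algorithmic Solution

**Parameters.** Split the budget as $\varepsilon=\varepsilon_0+\varepsilon_1$ with both parts positive, and let $0<\delta<1$. Put $L=(\Delta+1)D$. Choose $\tau$ with

$$4L\Big(1+\frac{\ln(1/\delta)}{\varepsilon_0}\Big)\le\tau\le\frac{\eta m}{3\Delta},\tag{1}$$

and set $M=\lceil2\Delta\tau/\eta\rceil$. Then $2\le M<m$.

**Allowed deletions.** Partition $V$, independently of the data, into blocks of size $\lfloor(m-1)/M\rfloor$ and at most one smaller block. Let $\mathcal R$ be the family of subsets of $V$ that meet at most $M$ blocks. This family is closed under taking subsets. It contains every set of size at most $M$, and all its members have size less than $m$.

**Scores.** Let $H(X)$ be the set of items with more than $b$ supporters. Write $X-R$ for $X$ without the rows of the users in $R$, and put $\ell_X(R)=|H(X)|-|H(X-R)|$. For a set $P$ of items, define

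$$F(X,P)=\min_{R\in\mathcal R}\big\{|R|+\Delta\,|P\cap H(X-R)|\big\},$$

$$\sigma(X)=\max_{R\in\mathcal R}\big\{(\Delta+\eta)\,\ell_X(R)-|R|\big\}.$$

Fix an order of the items, and let $P_u$ be the set of items before $u$. The *counter* of $u$ is the integer

$$h_u(X)=F(X,P_u\cup\{u\})-F(X,P_u).$$

**Algorithm 1.**

1. Truncate each row to at most $D$ items, by a fixed rule that looks only at that row.
2. *Test.* Draw Laplace noise $Z$ of scale $L/\varepsilon_0$. If $\sigma(X)>\tau$ or $\sigma(X)+Z>\tau/2$, output uniformly random labels and stop.
3. *Release.*
   - If $b=0$, treat the nodes independently. For node $j$, let $c$ maximize $h_{(j,c)}(X)$, and let $g$ be the gap between its two largest counters. Output $c$ with probability $\Psi_g(\varepsilon_1)$, and otherwise a uniformly random other class.
   - If $b>0$, output $\omega\in[C]^V$ with probability proportional to $\exp(\varepsilon_1F(X,T_\omega))$.

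### 4.3 Privacy and Utility Guarantee

In the next two lemmas, all rows have size at most $D$, and $X'$ is $X$ with one added row.

**Lemma 2.**

1. Adding one item to one row changes $\sigma$ by at most $\Delta+1$. Hence $|\sigma(X')-\sigma(X)|\le L$.
2. If $\sigma(X)\le\tau$, every minimizer in $F(X,P)$ has size at most $M/2$.
3. If $\sigma(X)\le\tau$, then $0\le F(X',P)-F(X,P)\le1$.
4. If $X$ is spread for $Y$, then $\sigma(X)<1$ and $F(X,P)=\Delta|P\cap T_Y|$.

**Lemma 3 (One user, one counter).** Let $b=0$ and $\sigma(X),\sigma(X')\le\tau$. Then $h(X')-h(X)$ is zero or a standard basis vector.

**Theorem 1.** Suppose that

$$m\ge\frac{12\Delta(\Delta+1)D}{\eta}\Big(1+\frac{\ln(1/\delta)}{\varepsilon_0}\Big),$$

so that (1) can be met. Then the entire output of Algorithm 1 is $(\varepsilon,\delta)$-DP under row adjacency.

On every spread dataset, the test passes with probability at least $1-\delta$. Given that it passes, the predictions are independent, and each is correct with probability

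$$\Psi_k(\varepsilon_1)\ \text{ if }b=0,\qquad\qquad\Lambda(\varepsilon_1\Delta)\ \text{ if }b>0.$$

For $b=0$, the algorithm uses $(3en/m)^M\,\mathrm{poly}(n,C)$ arithmetic and sampling operations.

**Proof sketch.** When $\sigma$ is small, optimal deletion sets are so small that the union of two of them is still allowed. For $b=0$, submodularity then shows that adding a row lowers no counter. The counters sum to a score that rises by at most one, which gives Lemma 3. Only one node's output distribution changes, so every node can use the full budget. For $b>0$, we apply the exponential mechanism to a monotone score. Full proofs are in Appendices B.2–B.4.

**Complexity.** Let $b=0$, $m=\Omega(n)$ and $\delta\ge n^{-O(1)}$, and fix the other parameters. The smallest $\tau$ in (1) gives $M=O(\log n)$, so the running time is polynomial. The exponent is large, and we do not propose the algorithm for practical use. We make no efficiency claim for $b>0$.

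**Precision.** On a spread dataset, errors are uniform over the wrong classes. If the classes have equal size, the predictions are therefore class-aligned in the sense of [1], and their precision equals their accuracy.

### 4.4 Privacy at Inference

The method of [1] ignores training neighbors at test time, because a fixed budget appears to allow only a limited number of noisy predictions. Theorem 1 gives an alternative.

Let the test nodes be public. Keep only the rows of training nodes and the items of test nodes. Removing a training node with *all* its incident edges now removes one row and changes no other. The proofs treat rows as arbitrary sets of items, so they apply unchanged. If the retained items satisfy Definition 3, all test nodes are classified with the accuracy of Theorem 1, under full node-level DP for the training nodes.

## 5. Evaluation on Random Graphs

**Model.** Labels are independent and uniform. Each user participates independently with probability $\rho\in(0,1)$. Each edge $i\to j$ is present independently, with probability $p=Cd/(\rho n)$ if $Y_i=Y_j$ and $\lambda p$ otherwise, where $0\le\lambda<1$. The typical margin is thus $(1-\lambda)d$.

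Let $\mathrm{acc}_{n,d}$ be the supremum, over $(\varepsilon,\delta)$-DP mechanisms, of the expected fraction of correct predictions.

**Theorem 2.** Fix $C,\rho,\lambda$ and $t>0$. Let $\varepsilon=t/((1-\lambda)d)$, and let $\delta=\delta_n\to0$ with $\delta_n\ge e^{-\sqrt n}$. As $n\to\infty$ and then $d\to\infty$,

$$\Lambda(t)-o(1)\le\mathrm{acc}_{n,d}\le\Phi(t)+o(1).$$

If $\lambda=0$, then $\mathrm{acc}_{n,d}\to\Phi(t)$. The upper bound also holds for coordinatewise DP.

**Proof sketch.** Removing about $(1-\lambda)d$ rows makes a node's label nearly independent of the dataset, which gives the upper bound. For the lower bound, the graph need not be spread, but it becomes spread after a tiny fraction of its rows is changed. The accuracy is concentrated enough to survive those changes. See Appendix B.5.

## 6. Study on the Utility Barrier

### 6.1 Impossibility Result

**Theorem 3.** For all $k$ and $C$ there is $\gamma>0$ such that the following holds for large $n$, $m\le\gamma n$ and $D\ge2k+5$. For every coordinatewise $(\varepsilon,\delta)$-DP mechanism, there are a labeling $Y$, a dataset spread for $Y$ and a node $j$ with

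$$\Pr[\hat Y_j=Y_j]\le\Psi_\Delta(\varepsilon)+\Delta e^{\varepsilon\Delta}\delta.$$

The proof is in Appendix B.6. Let $\mathrm{acc}^*$ be the supremum, over $(\varepsilon,\delta)$-DP mechanisms, of the smallest value of $\Pr[\hat Y_j=Y_j]$ over nodes and spread datasets.

**Corollary 1.** Fix $\varepsilon,C,k,b,\eta$ and $D\ge2k+5$. Let $n\to\infty$ with $m\le\gamma n$, $\delta\to0$ and $\ln(1/\delta)=o(m)$. If $b=0$, then

$$\mathrm{acc}^*\to\Psi_k(\varepsilon).$$

For every $b$,

$$1-\Psi_\Delta(\varepsilon)-o(1)\le1-\mathrm{acc}^*\le4\cosh^2(\varepsilon/2)\,(1-\Psi_\Delta(\varepsilon))+o(1).$$

*Proof.* Apply Theorem 1 with $\varepsilon_0\to0$ slowly enough that $\ln(1/\delta)/\varepsilon_0=o(m)$. Combine it with Theorem 3 and Lemma 1(2). ∎

**Implications.** On spread graphs the barrier is governed by $\varepsilon\Delta$ rather than $\varepsilon$. For $b=0$, protecting all predictions together costs nothing, in the limit, over protecting each one separately.

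### 6.2 Case Study: When Followers Do Not Help

Call a mechanism *$K$-local on $X$* if two conditions hold on all sub-datasets of $X$. Its predictions are independent given the dataset, and removing one row changes the distribution of at most $K$ of them.

An example is the embedding examined in [1], a one-hop sum with independent noise, followed by a fixed classifier. There $K$ is the largest row size. On bounded-degree graphs, any deterministic bounded-depth aggregation followed by independent noise has $K=O(1)$.

**Theorem 4.** Let $Y$ be uniform on $[C]^V$, and let $X$ have any joint distribution with $Y$. An $(\varepsilon,\delta)$-DP mechanism has expected accuracy at most

$$\frac1C+\sqrt{\frac\varepsilon2}+o(1)$$

as $n\to\infty$, in each of the following cases.

1. $\delta=0$.
2. With probability $1-o(1)$ the mechanism is $K$-local on $X$, where $1\le K=o(\ln(1/\delta))$.
3. The nodes are split into fixed groups of size $s$, every user participates and follows exactly the same-class members of their group, $s\to\infty$, and $se^{\varepsilon s}\delta\to0$.

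The proof is a packing argument in the style of [17], given in Appendix B.7.

In the model of Section 5, the largest row has size $O(\log n/\log\log n)$ with high probability. For $\delta=n^{-1.1}$, as used in [1], one-hop aggregation therefore has accuracy at most $1/C+O(d^{-1/2})$ at the budget where Algorithm 1 reaches at least $\Lambda(t)$. Case 3 shows that large degrees cannot replace expansion.

## 7. Related Work

**Private community detection.** Under edge privacy, a budget of order $1/d$ is already necessary for accurate recovery in the two-class block model [19]. Theorem 2 reaches that scale while protecting an entire row, in a directed model where participants supply their labels. Recent work on node privacy [20, 21] also hides in-edges, and needs $\varepsilon$ of order $\log n$ for polynomially small risk.

**Lipschitz extensions.** For $b=0$ and unrestricted $R$, our score is a minimum cut, of the kind used in [10, 11, 12]. Raskhodnikova and Smith [11] use flows to obtain an $\ell_1$-stable vector. Aden-Ali et al. [22] give stable projections onto bounded-degree graphs, after which the noise still scales with the degree bound. Restricting attention to few deletions appears in [13, 14]. What is new here is that the restricted cut yields counters of sensitivity one and total mass $kn$, which no globally stable histogram can have for $k>1$.

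**Tools.** Our test follows propose-test-release [5]. The release for $b>0$ is the exponential mechanism [16], which was combined with such a test in [25]. The exchange argument in Lemma 3 follows Topkis [15].

## 8. Conclusion

Under row adjacency, we determined the limiting utility barrier on spread graphs without cross-class edges. With cross-class edges, we determined the error within a factor $4\cosh^2(\varepsilon/2)$. We did not settle whether $\Psi_\Delta(\varepsilon)$ is attainable in that case, or whether an efficient mechanism exists there.

## Appendix A. Facts for Reference

**Fact 1 ([23, Theorem 4.16]).** For each $d\ge3$ there is $\gamma_0>0$ such that a random $d$-regular graph on $N$ vertices has the following property with probability tending to one. Every set $S$ of at most $\gamma_0N$ vertices has at least $(d-5/2)|S|$ neighbors outside $S$.

**Fact 2 ([24]).** A submodular set function can be minimized in polynomial time, given an evaluation oracle.

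## Appendix B. Proofs

### B.1 Proof of Lemma 1

(1) Applying DP to the event and to its complement gives $p'\le\psi_\varepsilon(p)+\delta$ after one step. The map $\psi_\varepsilon$ is increasing and $e^\varepsilon$-Lipschitz, and $\psi_\varepsilon(p)\ge p$ on $[0,1]$. Induction gives the claim.

(2) Write $p_g=\Psi_g(\varepsilon)$. The first branch of $\psi_\varepsilon$ applies when $p\le1/(1+e^\varepsilon)$, and the second otherwise. Let $g_*$ be the first index with $p_{g_*}\ge1/(1+e^\varepsilon)$, and put $p_*=p_{g_*}$. Then $p_*\le e^\varepsilon/(1+e^\varepsilon)$, and

$$p_g=e^{\varepsilon g}/C\quad(g\le g_*),\qquad1-p_g=e^{-\varepsilon(g-g_*)}(1-p_*)\quad(g\ge g_*).\tag{2}$$

Each step multiplies the odds $p/(1-p)$ by at least $e^\varepsilon$. So the ratio of the odds of $p_g$ to those of $\Lambda(\varepsilon g)$ starts at one and is nondecreasing. For $g\ge g_*$ it equals

$$\frac{(1-1/C)\,p_g}{p_*(1-p_*)}\le\frac{(1+e^\varepsilon)^2}{e^\varepsilon}=4\cosh^2(\varepsilon/2).$$

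Since the error is $1/(1+\text{odds})$, both inequalities follow.

(3) As $\varepsilon\to0$, we have $p_*\to1/2$ and $\varepsilon g_*\to\ln(C/2)$. Substitute in (2). ∎

### B.2 Proof of Lemma 2

(1) Adding one item to a row raises each of $|H(X)|$ and $|H(X-R)|$ by zero or one. So $\ell_X(R)$ changes by at most one, for every $R$. An absent row acts as an empty one, so adding a row takes at most $D$ such steps.

(2) Comparing a minimizer $R$ with the empty set gives $|R|\le\Delta\ell_X(R)$. Hence

$$\eta\,\ell_X(R)\le(\Delta+\eta)\ell_X(R)-|R|\le\tau,$$

and so $|R|\le\Delta\tau/\eta\le M/2$.

(3) The lower bound holds because $H(X-R)\subseteq H(X'-R)$. For the upper bound, let $z$ be the added user and $R$ a minimizer for $X$. The set $R\cup\{z\}$ has size at most $M/2+1\le M$, so it lies in $\mathcal R$. Moreover, $X'-(R\cup\{z\})=X-R$.

(4) Here $H(X)=T_Y$. Fix $R\in\mathcal R$, put $s=\min\{\ell_X(R),m\}$, and choose $s$ items of $H(X)\setminus H(X-R)$. At least $ks+\lfloor\eta s\rfloor$ rows support one of these items, and at most $bs$ of those rows lie outside $R$. Thus

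$$|R|\ge\Delta s+\lfloor\eta s\rfloor.$$

Since $|R|<m$, we get $s<m$, so $s=\ell_X(R)$. It follows that $(\Delta+\eta)\ell_X(R)-|R|<1$. It also follows that

$$|R|+\Delta|P\cap H(X-R)|\ge\Delta s+\Delta(|P\cap T_Y|-s)=\Delta|P\cap T_Y|,$$

with equality for $R=\emptyset$. ∎

### B.3 Proof of Lemma 3

Let $z$ be the added user. Fix an item $u$, and write $P=P_u$ and $P^+=P\cup\{u\}$. For $R\subseteq V$, define

$$f(R)=|R|+\Delta|P\cap H(X'-R)|,\qquad w(R)=\Delta\cdot\mathbf 1[u\in H(X'-R)].$$

Since $b=0$, an item lies outside $H(X'-R)$ exactly when $R$ contains all its supporters. The indicator of containing a fixed set is supermodular. Hence $f$ is submodular. Also, $w$ is nonincreasing.

Let $R_0$ attain $F(X,P)$. It does not contain $z$, since dropping $z$ would lower its value. Put $R_1=R_0\cup\{z\}$, and let $R_2$ attain $F(X',P^+)$. Then

$$F(X,P)=f(R_1)-1,\qquad F(X',P^+)=f(R_2)+w(R_2).$$

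By Lemma 2(2), the sets $(R_1\cup R_2)\setminus\{z\}$ and $R_1\cap R_2$ have size at most $M$, so both are allowed. Use the first for $F(X,P^+)$ and the second for $F(X',P)$:

$$\begin{aligned}F(X,P^+)+F(X',P)&\le f(R_1\cup R_2)-1+w(R_1\cup R_2)+f(R_1\cap R_2)\\&\le f(R_1)-1+f(R_2)+w(R_2)\\&=F(X,P)+F(X',P^+).\end{aligned}$$

This says that $h_u(X')\ge h_u(X)$.

Since $F(\cdot,\emptyset)=0$, the counters sum to $F(\cdot,V\times[C])$. By Lemma 2(3), this sum rises by at most one. So $h(X')-h(X)$ is a nonnegative integer vector whose entries sum to at most one. ∎

### B.4 Proof of Theorem 1

Truncation acts on each row separately, so we may assume that rows have size at most $D$. Let $X'$ be $X$ with one added row.

**Privacy of the release step.** Suppose that $\sigma(X),\sigma(X')\le\tau$. We show that every output probability changes by a factor between $e^{-\varepsilon_1}$ and $e^{\varepsilon_1}$.

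Let $b=0$. By Lemma 3, at most one node is affected, and one of its counters rises by one. Because the counters are integers, some class $c$ is a maximizer both before and after. The gap changes by at most one. At gap zero the output is uniform, so the choice among tied classes is immaterial. Thus, in some order, the two distributions give $c$ probabilities $p$ and $p'\in\{p,\psi_{\varepsilon_1}(p)\}$, and divide the rest equally. Both $p'/p$ and $(1-p)/(1-p')$ lie in $[1,e^{\varepsilon_1}]$.

Let $b>0$. By Lemma 2(3), each weight grows by a factor in $[1,e^{\varepsilon_1}]$. So does the normalizing constant, which gives the claim.

**Privacy of the algorithm.** If $\sigma(X),\sigma(X')\le\tau$, the test is an $\varepsilon_0$-DP Laplace test on this pair, by Lemma 2(1). Composition gives $\varepsilon$.

Otherwise both values exceed $\tau-L\ge3\tau/4$. Each dataset then passes with probability at most

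$$\Pr[Z\le-\tau/4]\le e^{-\varepsilon_0\tau/(4L)}\le\delta.$$

The output after a failed test does not depend on the data. So the two output distributions are within total variation distance $\delta$.

**Utility.** If $\sigma(X)\le\tau/4$, the test fails with probability at most $\Pr[Z>\tau/4]\le\delta$. By Lemma 2(4), this covers spread datasets.

For $b=0$, the same lemma shows that true items have counter $k$ and false items have counter zero. For $b>0$, it shows that the weight of $\omega$ is $\prod_j\exp(\varepsilon_1\Delta\mathbf 1[\omega_j=Y_j])$. These give the stated distributions.

**Running time.** The block size is at least $m/(2M)$, so there are $q\le3Mn/m$ blocks. There are $\binom qM\le(3en/m)^M$ unions of $M$ blocks. For $b=0$, optimizing $F$ or $\sigma$ over the subsets of one union is submodular minimization, and Fact 2 applies. We need $Cn+1$ such optimizations per union. ∎

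### B.5 Proof of Theorem 2

**Upper bound.** Fix $j$. Form $X^-$ from $X$ by removing the row of $j$, and removing each same-class follower of $j$ independently with probability $1-\lambda$.

Condition on the labels of $V\setminus\{j\}$ and the edges within it. These are independent of $Y_j$. Given also $Y_j=c$, the dataset $X^-$ is determined by independent states of the other users: absent, present and following $j$, or present and not following $j$. For a user outside class $c$, the states have probabilities

$$\big(1-\rho,\ \rho\lambda p,\ \rho(1-\lambda p)\big).$$

For a user in class $c$, they have probabilities

$$\big(1-\rho+\rho(1-\lambda)p,\ \rho\lambda p,\ \rho(1-p)\big).$$

The middle entries agree, and the other entries are bounded away from zero. So the $\chi^2$-divergence of the second distribution from the first is $O(p^2)$. The total KL divergence from the law in which all users have the first distribution is therefore $O(np^2)=o(1)$. That law does not depend on $c$. By Pinsker's inequality, the mechanism run on $X^-$ predicts $Y_j$ with probability at most $1/C+o(1)$.

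The number of removed rows is at most one plus a binomial variable of mean at most $(1-\lambda)d$. By Chebyshev's inequality, it exceeds $g=\lceil(1-\lambda)d+d^{2/3}\rceil+1$ with probability at most $d^{-1/3}$.

Apply Lemma 1(1) conditionally on $(X,X^-,Y)$, and then apply Jensen's inequality to the concave map $\psi_\varepsilon^g$. This gives

$$\limsup_{n\to\infty}\Pr[\hat Y_j=Y_j]\le\Psi_g(\varepsilon)+d^{-1/3},$$

uniformly over nodes and mechanisms. The right side tends to $\Phi(t)$ by Lemma 1(3).

**Lower bound.** Put $r=\rho/(2C)$ and $a=\lfloor d-d^{2/3}\rfloor$. Run Algorithm 1 with

$$k=a-3,\quad\eta=\tfrac12,\quad m=\Big\lfloor\frac{r^2n}{2e^3a^4}\Big\rfloor,\quad D=\lceil\ln n\rceil,\quad\varepsilon_0=n^{-1/3},\quad\tau=\frac{\eta m}{3\Delta}.$$

Take $b=0$ if $\lambda=0$, and $b=\lceil\lambda d+d^{2/3}\rceil$ otherwise. Then $\varepsilon_1\Delta\to t$ and $\tau=\Theta(n/d^5)$. For fixed $d$, the left side of (1) is $O(n^{5/6}\log n)$, so (1) holds for large $n$.

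*A nearby dataset.* Condition on the labels and the participants. With probability $1-o(1)$, each class has $(1+o(1))\rho n/C\ge rn$ participants.

For each item $(j,c)$, independently order at random the participants of class $c$ other than $j$. We may take the followers of $j$ in that class to be the first $K_{jc}$ of them. The $K_{jc}$ are independent binomial variables, with mean $(1+o(1))d$ for true items and $(1+o(1))\lambda d$ for false ones.

Define $X_0$ by using instead the first $\max\{K_{jc},a\}$ users for true items and the first $\min\{K_{jc},b\}$ for false items. Let $W$ be the number of changed edges. Chernoff bounds give $\mathbb EW\le n\exp(-\Omega(d^{1/3}))$. So $W\le n/d^7$ with probability $1-o(1)$.

In the union of $X$ and $X_0$, each out-degree is a sum of independent indicators with total mean $O(d)$. By a Chernoff bound and a union bound, all rows have size at most $D$ with probability $1-o(1)$.

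*Expansion of $X_0$.* Fix $s\le m$ true items, and expose the first $a$ users of each in turn. Each exposure repeats an earlier user with conditional probability at most $2as/(rn)$. Finding fewer than $(a-2)s$ distinct users requires at least $2s$ repeats. The probability that this happens for some set of $s$ true items is at most

$$\binom ns\binom{as}{2s}\Big(\frac{2as}{rn}\Big)^{2s}\le\Big(\frac{e^3a^4s}{r^2n}\Big)^s.$$

This bound is at most $2^{-s}$, and it tends to zero for each fixed $s$. Its sum over $1\le s\le m$ therefore tends to zero. Since $a-2>k+\eta$, the dataset $X_0$ is spread with probability $1-o(1)$.

*Transfer to $X$.* Assume all the events above. Move from $X_0$ to $X$ by removing and reinserting the changed rows one at a time. This takes at most $2W$ steps. By Lemma 2(1) and 2(4), every dataset on the path satisfies

$$\sigma\le1+(\Delta+1)(W+D)=O(n/d^6)\le\tau/4$$

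for large $d$ and then large $n$. So $X$ passes the test with probability at least $1-\delta$. By Appendix B.4, each step changes the release probabilities by a factor of at most $e^\varepsilon$.

On $X_0$, the release step gives independent predictions, with accuracy $\Psi_k(\varepsilon_1)$ if $\lambda=0$ and $\Lambda(\varepsilon_1\Delta)$ otherwise. By Hoeffding's inequality, the fraction correct falls more than $1/d$ below this value with probability at most $e^{-2n/d^2}$. On $X$, the same event has probability at most

$$\exp(2\varepsilon n/d^7-2n/d^2)=o(1).$$

Finally, $\Lambda(\varepsilon_1\Delta)\to\Lambda(t)$. For $\lambda=0$, Lemma 1 gives $\Psi_k(\varepsilon_1)\to\Phi(t)\ge\Lambda(t)$. ∎

### B.6 Proof of Theorem 3

Fix a node $j$, which will not participate. Split the other nodes into $C$ classes of nearly equal size. On each class, place a $(2k+4)$-regular graph with the property in Fact 1, and put $\gamma=\gamma_0/(2C)$.

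Call $k$ users in each class *spares*. Every other user in a class participates and follows its neighbors, so its row has size $2k+5$. A nonempty set of $s\le m$ nodes in one class has at least $(2k+1)s-k\ge(k+1)s$ supporters that are not spares. Adding over classes gives the bound $(k+1)s$ for every set of $s\le m$ nodes other than $j$.

Let $X^-$ consist of these rows and the rows of $b$ spares from each class, each following only $j$. Let $X^c$ add the remaining $\Delta$ spares of class $c$, again following only $j$.

Set $Y_j=c$. In $X^c$, every false item has at most $b$ supporters. A set of $s\le m$ true items containing $(j,c)$ has at least

$$(k+1)(s-1)+k=(k+1)s-1\ge\lfloor(k+\eta)s\rfloor$$

supporters. So $X^c$ is spread.

On $X^-$, some class $c$ is predicted for $j$ with probability at most $1/C$. The dataset $X^c$ is $\Delta$ steps away, and Lemma 1(1) completes the proof. ∎

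### B.7 Proof of Theorem 4

**A packing bound.** Let $Y$ be uniform on $[C]^s$. Suppose that some distribution $Q$ satisfies

$$\Pr[\hat Y\in A\mid Y=y]\le e^{\mu s}Q(A)+\delta_y\qquad\text{for all }A,y,$$

and let $\bar\delta$ be the average of $\delta_y$. A fixed vector agrees with $Y$ in $\mathrm{Bin}(s,1/C)$ positions. By Hoeffding's inequality, the accuracy therefore exceeds $1/C+x$ with probability at most $e^{\mu s-2sx^2}+\bar\delta$. Integrating over $\sqrt{\mu/2}\le x\le1$ bounds the expected accuracy by

$$\frac1C+\sqrt{\frac\mu2}+\frac1{\sqrt s}+\bar\delta.\tag{3}$$

**Case 1.** Let $Q$ be the output distribution on the empty dataset. Group privacy gives (3) with $s=n$, $\mu=\varepsilon$ and $\bar\delta=0$.

**Case 2.** Put $\beta=C\delta^{1/(2K)}$, which tends to zero. Replace each prediction independently by a uniform class with probability $\beta$. This preserves privacy and locality, and changes the expected accuracy by at most $\beta$.

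Consider two adjacent sub-datasets of an $X$ on which the mechanism is $K$-local. Every outcome of the affected predictions now has probability at least $(\beta/C)^K=\sqrt\delta$. By DP, the ratio of its two probabilities is at most $e^\varepsilon+\sqrt\delta\le e^{\varepsilon+\sqrt\delta}$. The other predictions are independent of these and have the same distribution on both datasets. So the bound holds for the entire output.

Remove the rows one at a time until the dataset is empty. This gives (3) with $s=n$ and $\mu=\varepsilon+\sqrt\delta$, where $\bar\delta=o(1)$ is the probability that locality fails.

**Case 3.** Fix a group and condition on the labels outside it. Removing its $s$ rows leaves a dataset that does not depend on its labels. Let $Q$ be the distribution of the group's predictions on that dataset. Group privacy gives (3) with $\mu=\varepsilon$ and $\bar\delta=se^{\varepsilon s}\delta$. Average over the conditioning and over the groups. ∎
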